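\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\CD}{\mathcal D}
\newcommand{\CH}{\mathcal H}
\newcommand{\CK}{\mathcal K}
\newcommand{\CP}{\mathcal P}
\newcommand{\CX}{\mathcal X}
\newcommand{\CY}{\mathcal Y}
\newcommand{\fin}{\mathrm{fin}}
\newcommand{\defn}[1]{\textbf{#1}}
\DeclareMathOperator{\Fin}{Fin}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator*{\E}{\mathbb E}

\title{How Compact Is Transductive Learning?}
\author{Claude}
\date{Autonomous unpublished manuscript}

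\begin{document}
\maketitle

\begin{abstract}
Asilis, Devic, Dughmi, Sharan and Teng proved that a hypothesis class is no harder to learn transductively than its finite projections, provided that the loss is a proper metric or is continuous on a compact space. We show that these assumptions can be dropped at small cost. For \emph{every} loss with values in $[0,B]$ whose label space is separable, the optimal error on $n$ points exceeds that of the finite projections by at most $B/n$, in both the realizable and agnostic cases. For label spaces of density $\aleph_k$ the bound is $(k+1)B/n$, and it is attained for all $n>k$. We also give an intersection property of balls under which the additive term vanishes. It holds in all dual Banach spaces, and it is necessary and sufficient for realizable learning over any convex subset of a normed space. Finally, we prove the conjecture of Asilis et al.\ that agnostic learning with metric losses admits gaps larger than a factor of $2$. The largest possible ratio of error rates is $\Theta(\sqrt n)$, and $\aleph_\omega$ is the least density of a bounded metric space over which an unlearnable class can have uniformly learnable projections.
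\end{abstract}

\section{Introduction}

A compactness theorem settles a question about an infinite object by checking its finite pieces. Such theorems come with hypotheses, and the hypotheses matter. Hall's marriage condition yields a matching in an infinite graph if the nodes to be matched have finite degree, and a single node of infinite degree can ruin the conclusion. In supervised learning the corresponding hypothesis is placed on the loss function. We ask how much of it is needed, and what is lost without it.

We work in the transductive model \citep{vapnik,hlw}, in which learning a class $\CH\subseteq\CY^\CX$ is a game of three moves:
\begin{enumerate}
\setlength\itemsep{0em}
\item An adversary fixes $n$ labeled datapoints.
\item The label of one of them, chosen uniformly at random, is erased.
\item The learner sees everything else and pays the loss of its guess for the erased label.
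\end{enumerate}
In the realizable case the labels must come from a member of $\CH$. In the agnostic case they are arbitrary, and the learner is charged only for its excess loss over the best member of $\CH$ \citep{regularization}. Write $\xi_\CH(n)$ for the optimal error. A \emph{finite projection} of $\CH$ consists of finitely many hypotheses restricted to finitely many points, and we write $\xi^\fin_\CH(n)$ for the supremum of the optimal errors of the finite projections. One always has $\xi^\fin_\CH\le\xi_\CH$.

The main theorem of \citet{compact} is that these two rates give the same sample complexity when the loss is a \emph{proper} metric, i.e., one whose closed balls are compact. They prove the same for continuous losses on compact metric spaces and for the 0-1 loss. For other metrics they show that $\xi_\CH\le 2\xi_\CH^\fin$ in the realizable case, with $2$ optimal, and they conjecture that larger and perhaps unbounded ratios occur in the agnostic case. Properness excludes every infinite-dimensional normed space. For a general non-metric loss, even on countably many labels, their results give no bound.

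\subsection{Contributions}

Our main result, Theorem~\ref{thm:additive}, asks only that the loss be bounded and the label space not too large. If the loss takes values in $[0,B]$ and the labels have a dense subset of cardinality at most $\aleph_k$, in the pseudometric induced by the loss, then
\[
\xi^\fin_\CH(n)\;\le\;\xi_\CH(n)\;\le\;\xi^\fin_\CH(n)+\frac{(k+1)B}{n}
\]
for every domain and class, in both the realizable and agnostic cases. The case $k=0$ covers all bounded losses on countable label sets and all bounded separable metrics. The upper bound is attained for every $k$ and every $n>k$ (Proposition~\ref{prop:sharp}).

We also study when the additive term can be removed. Theorem~\ref{thm:exact} shows that $\xi_\CH=\xi^\fin_\CH$ under an intersection property of the sublevel sets of the loss. This contains the three exact results above. It also covers Hilbert spaces, all dual Banach spaces, all ultrametrics, and total variation distance on a countable alphabet. For realizable learning we prove a converse (Theorem~\ref{thm:converse}): the property \emph{characterizes} exact compactness over convex subsets of normed spaces, and over all metric spaces if learners may randomize.

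Next we prove the conjecture of \citet{compact} and find the size of the gap. Over all metric losses, the largest agnostic ratio $\xi_\CH(n)/\xi^\fin_\CH(n)$ lies between $\sqrt n/2$ and $4\sqrt n$. A single class witnesses the lower bound for all $n$: its finite projections have error at most $2/\sqrt n$, while its own error is always $1$ (Theorem~\ref{thm:gap}). Its label space has density $\aleph_\omega$. This is unavoidable, since for bounded metrics of smaller density the ratio tends to $1$. It follows that agnostic learnability with a norm loss can be independent of ZFC, even for improper learners (Corollary~\ref{cor:threshold}).

Lastly, our arguments apply directly in the PAC model with finitely supported distributions, including its agnostic case (Theorem~\ref{thm:pac}).

The positive results share one method. We adjoin to the learner's predictions all pointwise limits of their loss functions. With these \emph{ideal} predictions, compactness is exact for every loss. It remains to round them to real predictions, which we do either by geometry or by using the training labels to anticipate the test label.

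\subsection{Related Work}

The closest work is \citet{compact}, whose definitions we follow. Their factor-$2$ example uses labels indexed by finite sets, and ours borrows that idea. Earlier, \citet{attias} characterized realizable regression by a dimension defined through finite projections. \citet{dky} compare the transductive and PAC models, and \citet{dewasurendra} studies agnostic transductive rates for the multiclass 0-1 loss. In work on learning with several correct answers, \citet{multiple} pass from finite to infinite classes using the compactness of sub-probability vectors. We use the same device for total variation distance.

The cardinals $\aleph_k$ enter through the free set theorem of \citet{kuratowski}. Its use in learning is due to \citet{emx}, who rediscovered it in the form of monotone compression (see \citealp{hart}) and showed that the finite subsets of a set are EMX learnable exactly when the set has cardinality below $\aleph_\omega$. Our Proposition~\ref{prop:sharp} is a transductive version of their problem. Independence results have since been obtained for bandits \citep{bandit}, proper multiclass learning \citep{proper}, and deterministic proper positive-only learning \citep{positive}. What we add to this line is the use of monotone compression to round a learner for an arbitrary class and loss, and an embedding of the EMX obstruction into a norm that keeps all finite projections easy.

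Our appeal to Tychonoff's theorem follows the proof of the marriage theorem by \citet{halmos}. For norms, finite-valued ideal predictions are the \emph{types} of \citet{km}. Our ball property is an approximate form of the finite-infinite intersection property of \citet{gk}.

\section{Preliminaries}

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, and $\Fin(Z)$ for the set of finite subsets of $Z$. Deleting the $i$th entry of a tuple $S$ gives $S_{-i}$. The first infinite cardinals are $\aleph_0<\aleph_1<\cdots$, and $\aleph_\omega$ is their supremum. The letter $k$ always denotes a non-negative integer. We work in ZFC.

\subsection{Transductive Learning}

A learning problem consists of a domain $\CX$, a label space $\CY$, a non-empty class $\CH\subseteq\CY^\CX$, and a loss $\ell:\CY\times\CY\to\R_{\ge0}$ whose first argument is the prediction. We write $\CP$ for the set of allowed \defn{predictions}. By default $\CP=\CY$. When we speak of \defn{randomized} learners, $\CP$ is the set of finitely supported distributions on $\CY$, and $\ell$ is extended to $\CP\times\CY$ by taking expectations.

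A \defn{query} is a pair $(T,x)$, where $T$ is a finite sequence in $\CX\times\CY$ and $x\in\CX$. A \defn{learner} is a map $A$ from queries to $\CP$. A sample $S=((x_i,y_i))_{i\in[n]}$, in which repetitions are allowed, gives rise to the queries $q_i=(S_{-i},x_i)$.\footnote{All of our transductive results and proofs are unchanged if the query also reveals the index $i$.}

\begin{definition}
In the \defn{realizable case}, a sample $S$ is \defn{admissible} if some $h\in\CH$ has $h(x_i)=y_i$ for all $i$, and we set $\opt_\CH(S)=0$. In the \defn{agnostic case} every sample is admissible, and $\opt_\CH(S)=\inf_{h\in\CH}\frac1n\sum_i\ell(h(x_i),y_i)$. In either case the \defn{error} of $A$ on $S$ is
\[
\frac1n\sum_{i\in[n]}\ell(A(q_i),y_i)-\opt_\CH(S).
\]
The \defn{error rate} $\xi_\CH(n)$ is the infimum over learners of the supremum of this quantity over admissible samples of size $n$. We say $\CH$ is \defn{learnable with sample function} $m:\R_{>0}\to\N$ if $\xi_\CH(n)\le\epsilon$ whenever $n\ge m(\epsilon)$, and \defn{learnable} if this holds for some $m$.
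\end{definition}

\begin{definition}
A \defn{finite projection} of $\CH$ is a non-empty finite set $\CH'\subseteq\CH|_X$, regarded as a class on $X$, where $X\subseteq\CX$ is non-empty and finite. We set $\xi_\CH^\fin(n)=\sup_{\CH'}\xi_{\CH'}(n)$.
\end{definition}

Thus all finite projections are learnable with sample function $m$ exactly when $\xi^\fin_\CH(n)\le\epsilon$ for all $\epsilon$ and $n\ge m(\epsilon)$. A sample admissible for $\CH'$ is admissible for $\CH$ and has $\opt_{\CH'}(S)\ge\opt_\CH(S)$, so $\xi^\fin_\CH\le\xi_\CH$.

\section{Compactness of Learning}

Section~\ref{sec:ideal} constructs an ideal learner with error $\xi^\fin_\CH$ for an arbitrary loss. Section~\ref{sec:ball} rounds it at no cost under the ball property and gives the converse. Section~\ref{sec:bounded} rounds it at cost $(k+1)B/n$ for general bounded losses. Section~\ref{sec:agnostic} determines the agnostic gap for metrics, and Section~\ref{sec:pac} treats the PAC model.

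\subsection{Learning With Ideal Predictions}\label{sec:ideal}

A prediction $p$ matters only through the function $\ell(p,\cdot)$, and such functions lie in a compact space.

\begin{definition}
Let $\CK$ be the closure of $\{\ell(p,\cdot):p\in\CP\}$ in the product space $[0,\infty]^\CY$. Its elements are \defn{ideal predictions}. An \defn{ideal learner} assigns some $g_q\in\CK$ to each query $q$. Its error on $S$ is $\frac1n\sum_i g_{q_i}(y_i)-\opt_\CH(S)$.
\end{definition}

By the definition of the product topology, for every $g\in\CK$, finite $F\subseteq\CY$ and $\eta>0$,
\begin{equation}\label{eq:approx}
\text{some }p\in\CP\text{ satisfies }\ell(p,y)\le g(y)+\eta\text{ for all }y\in F.
\end{equation}

\begin{lemma}\label{lem:ideal}
For any loss, class $\CH$ and $n\in\N$, in either the realizable or the agnostic case, some ideal learner has error at most $\xi_\CH^\fin(n)$ on every admissible sample of size $n$.
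\end{lemma}
\begin{proof}
Let $\epsilon=\xi^\fin_\CH(n)$, which we may assume finite. The ideal learners form a product of copies of $\CK$, which is compact by Tychonoff's theorem. For admissible $S$ of size $n$ and $\eta>0$, let $G(S,\eta)$ be the set of ideal learners with error at most $\epsilon+\eta$ on $S$. It is closed, as addition is continuous on $[0,\infty]$. It suffices to show that any finitely many sets $G(S^j,\eta_j)$ have a common element.

Let $\eta=\min_j\eta_j$. In the realizable case, choose $h_j\in\CH$ labeling $S^j$. In the agnostic case, choose $h_j\in\CH$ with average loss at most $\opt_\CH(S^j)+\eta/2$ on $S^j$. Restrict the $h_j$ to the datapoints occurring in these samples, obtaining a finite projection $\CH'$. Every $S^j$ is admissible for $\CH'$, and $\opt_{\CH'}(S^j)\le\opt_\CH(S^j)+\eta/2$. Take a learner $A$ for $\CH'$ with error at most $\epsilon+\eta/2$, and extend it arbitrarily to all queries. Then $q\mapsto\ell(A(q),\cdot)$ lies in every $G(S^j,\eta_j)$.
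\end{proof}

\subsection{Learning With the Ball Property}\label{sec:ball}

The simplest way to round an ideal prediction is to find a real one that is nearly as good on all labels at once.

\begin{definition}
Let $\Lambda\subseteq\CY$. A function $r:\Lambda\to\R_{\ge0}$ is \defn{attainable} if for every $\eta>0$ some $p\in\CP$ has $\ell(p,y)\le r(y)+\eta$ for all $y\in\Lambda$. It is \defn{finitely attainable} if its restrictions to finite sets are attainable. The loss has the \defn{ball property} if every bounded finitely attainable function is attainable, and the \defn{strong ball property} if every finitely attainable function is attainable.
\end{definition}

For a metric, $r$ describes a family of balls, and attainability says that they meet after any uniform enlargement. For bounded losses the two properties coincide, as $r$ can be truncated.

\begin{theorem}\label{thm:exact}
Let $\CX$ be any domain and $\CH\subseteq\CY^\CX$ any class.
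\begin{enumerate}
\setlength\itemsep{0em}
\item If the loss has the ball property, then $\xi_\CH=\xi_\CH^\fin$ in the realizable case.
\item If the loss has the strong ball property, then $\xi_\CH=\xi_\CH^\fin$ in the agnostic case as well.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $\eta>0$ and $n$ with $\epsilon=\xi^\fin_\CH(n)<\infty$, and take $(g_q)$ from Lemma~\ref{lem:ideal}. Let $\Lambda_q=\{y:g_q(y)\le n\epsilon\}$ in the realizable case and $\Lambda_q=\{y:g_q(y)<\infty\}$ in the agnostic case. By \eqref{eq:approx}, the restriction of $g_q$ to $\Lambda_q$ is finitely attainable, hence attainable. Choose $A(q)$ with $\ell(A(q),\cdot)\le g_q+\eta$ on $\Lambda_q$.

Consider an admissible sample of size $n$. The terms $g_{q_i}(y_i)$ are non-negative and the ideal learner has error at most $\epsilon$, so $y_i\in\Lambda_{q_i}$ for every $i$. Hence $A$ has error at most $\epsilon+\eta$.
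\end{proof}

Appendix~\ref{app:examples} verifies the strong ball property for all the losses named in the introduction. A basic non-example is the space $c_0$ of null sequences with the supremum norm. The constant function $1$ on $\{2e_j:j\in\N\}$ is finitely attained by indicator vectors, yet $\sup_j\|p-2e_j\|\ge2$ for every $p\in c_0$.

When predictions can be averaged, no weaker assumption on a metric will do.

\begin{theorem}\label{thm:converse}
Let the loss be a metric on $\CY$. Suppose either that $\CY$ is a convex subset of a normed space with the induced metric, or that learners are randomized. Then the following are equivalent in the realizable case:
\begin{enumerate}
\setlength\itemsep{0em}
\item The loss, as a function on $\CP\times\CY$, has the ball property.
\item $\xi_\CH=\xi^\fin_\CH$ for every domain $\CX$ and every $\CH\subseteq\CY^\CX$.
\item For every $\CX$, $\CH$ and $m$, if all finite projections of $\CH$ are learnable with sample function $m$, then so is $\CH$.
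\end{enumerate}
\end{theorem}

The proof appears in Appendix~\ref{app:converse}, and its idea is as follows. Given a function $r$ violating the ball property, we build a class in which a label $y$ at one distinguished point makes the remaining points easier by about $r(y)$ in total. A learner matching the finite projections can then afford a loss of about $r(y)$ at the distinguished point, and no more. The discount comes from deleting one vertex from each of many large Boolean cubes. This changes the set of behaviors so slightly that the other labels reveal almost nothing about $y$. Averaging the learner's predictions therefore attains $r$, a contradiction.

\subsection{Learning With Arbitrary Bounded Loss Functions}\label{sec:bounded}

We now make no geometric assumption. The only parameter is the number of labels needed to approximate all the others.

\begin{definition}
For a bounded loss, let $\rho(y,y')=\sup_{p\in\CP}|\ell(p,y)-\ell(p,y')|$. The \defn{density} of the loss is the least cardinality of a dense subset of the pseudometric space $(\CY,\rho)$.
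\end{definition}

The density is at most $|\CY|$. If $\ell$ is a metric then $\rho=\ell$, so density at most $\aleph_0$ is ordinary separability.

\begin{theorem}\label{thm:additive}
Let the loss take values in $[0,B]$ and have density at most $\aleph_k$. Then for every domain $\CX$, class $\CH\subseteq\CY^\CX$ and $n\in\N$, in both the realizable and agnostic cases,
\[
\xi_\CH(n)\le\xi_\CH^\fin(n)+\frac{(k+1)B}{n}.
\]
In particular, if all finite projections are learnable with sample function $m$, then $\xi_\CH(n)\le\epsilon+\eta$ whenever $n\ge\max\{m(\epsilon),(k+1)B/\eta\}$.
\end{theorem}

By \eqref{eq:approx}, an ideal prediction can be imitated on any finite set of labels. The learner therefore needs only to guess a finite set, of any size, that nearly contains the test label. If $\CY=\N$ it can guess all labels up to the largest one it has seen, and this fails for at most one choice of test point. The following classical result extends that observation and marks its limit. We include a proof in Appendix~\ref{app:kuratowski}.

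\begin{lemma}[\citealp{kuratowski}; see also \citealp{emx}]\label{lem:kuratowski}
For a map $C:\Fin(Z)\to\Fin(Z)$ and a finite set $E\subseteq Z$, say that $C$ \defn{misses} $z\in E$ if $z\notin C(E\setminus\{z\})$.
\begin{enumerate}
\setlength\itemsep{0em}
\item If $|Z|\le\aleph_k$, there is an inclusion-preserving $C$, with $E\subseteq C(E)$ for all $E$, that misses at most $k+1$ elements of each finite set.
\item If $|Z|\ge\aleph_k$, then every $C$ misses all the elements of some set of size $k+1$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:round}
Under the assumptions of Theorem~\ref{thm:additive}, for each $\eta>0$ one can assign a set $Y_T\subseteq\CY$ to every finite sequence $T$ in $\CX\times\CY$ so that:
\begin{enumerate}
\setlength\itemsep{0em}
\item[(a)] $Y_{T'}\subseteq Y_T$ whenever $T'$ is a subsequence of $T$;
\item[(b)] every sample $S$ has at most $k+1$ indices $i$ with $y_i\notin Y_{S_{-i}}$;
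\item[(c)] for every $T$ and $g\in\CK$, some $p\in\CP$ satisfies $\ell(p,\cdot)\le g+\eta$ on $Y_T$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Z\subseteq\CY$ be dense with $|Z|\le\aleph_k$, and choose $\pi:\CY\to Z$ with $\rho(y,\pi(y))\le\eta/3$ for all $y$. Let $E_T$ be the image under $\pi$ of the labels in $T$. With $C$ as in Lemma~\ref{lem:kuratowski}(1), set $Y_T=\pi^{-1}(C(E_T))$. Then (a) holds because $C$ preserves inclusion.

For (b), suppose $y_i\notin Y_{S_{-i}}$. Then $\pi(y_i)\notin E_{S_{-i}}$. So no other index has the same image under $\pi$, and $E_{S_{-i}}=E_S\setminus\{\pi(y_i)\}$. Distinct such indices therefore give distinct elements of $E_S$ missed by $C$.

For (c), note that $|g(y)-g(y')|\le\rho(y,y')$, since this holds for each $\ell(p,\cdot)$ and passes to pointwise limits. Use \eqref{eq:approx} to choose $p$ with $\ell(p,\cdot)\le g+\eta/3$ on $C(E_T)$. For $y\in Y_T$,
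\[
\ell(p,y)\le\ell(p,\pi(y))+\eta/3\le g(\pi(y))+2\eta/3\le g(y)+\eta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:additive}]
Fix $\eta>0$ and take $(g_q)$ from Lemma~\ref{lem:ideal}. On the query $q=(T,x)$, output the prediction that Lemma~\ref{lem:round}(c) provides for $T$ and $g_q$. On any sample, the loss at index $i$ is at most $g_{q_i}(y_i)+\eta$, with at most $k+1$ exceptions. At an exception it is at most $B\le g_{q_i}(y_i)+B$. So the error on admissible samples of size $n$ is at most $\xi^\fin_\CH(n)+\eta+(k+1)B/n$, and $\eta$ was arbitrary.
\end{proof}

Note that the ideal learner receives the exact training labels; only the set $Y_T$ depends on their approximations. This matters in the realizable case, where perturbing the labels could make a sample inadmissible.

\begin{proposition}\label{prop:sharp}
For every $k$ there are a $\{0,1\}$-valued loss on $\aleph_k$ labels and a class $\CH$ such that, for all $n$ and in both cases, $\xi^\fin_\CH(n)=0$ and $\xi_\CH(n)=\min\{k+1,n\}/n$.
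\end{proposition}

The proof is in Appendix~\ref{app:sharp}.

\subsection{Agnostic Learning}\label{sec:agnostic}

In this subsection the loss is a metric $d$ and all rates are agnostic. The ratio between $\xi_\CH$ and $\xi_\CH^\fin$ is then limited by the familiar cost of predicting coin flips.

\begin{proposition}\label{prop:ratio}
Let $D=\sup\{d(h(x),h'(x)):x\in\CX,\ h,h'\in\CH\}$. Then
\[
\frac{D}{4\sqrt n}\le\xi^\fin_\CH(n)\le\xi_\CH(n)\le D.
\]
\end{proposition}
\begin{proof}
By the triangle inequality, predicting with any fixed hypothesis gives error at most $D$. For the lower bound, fix $x,h,h'$ with $a=d(h(x),h'(x))>0$, and project $\{h,h'\}$ to $\{x\}$. Label $n$ copies of $x$ by $h(x)$ or $h'(x)$ according to independent uniform signs, and let $\Sigma$ be the sum of the signs. Each label is independent of its query, so every learner has expected average loss at least $a/2$. The better hypothesis has average loss $a/2-a|\Sigma|/(2n)$. Since $\E\Sigma^2=n$ and $\E\Sigma^4\le3n^2$, H\"older's inequality gives $\E|\Sigma|\ge\sqrt{n/3}$. The expected error is thus at least $a/\sqrt{12n}\ge a/(4\sqrt n)$.
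\end{proof}

We now show that one class can sit at both ends of this range, up to constants. Its hypotheses are indexed by finite sets. One coordinate of a hypothesis records its set, which makes the full class hard. A second coordinate pushes distinct hypotheses far apart, so that in a finite projection at most one of them can outperform a common center.

\begin{theorem}\label{thm:gap}
For every infinite set $\Gamma$ there are a convex subset $\CY$ of a normed space, of diameter $2$ and density at most $|\Gamma|$, and a class $\CH_\Gamma$ on a one-point domain with labels in $\CY$, such that:
\begin{enumerate}
\setlength\itemsep{0em}
\item $\xi^\fin_{\CH_\Gamma}(n)\le2/\sqrt n$ for all $n$;
\item $\xi_{\CH_\Gamma}(n)=1$ whenever $|\Gamma|\ge\aleph_{n-1}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Consider pairs $(u,v)$ of finitely supported functions $u:\Gamma\to\R$ and $v:\Fin(\Gamma)\to\R$, with the norm $\max\{\|u\|_\infty,\|v\|_1\}$. Write $e_\gamma$ and $e_F$ for the standard basis vectors of the two factors. Identifying each hypothesis with its only value, set
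\[
\CY=\{(u,v):0\le u\le2,\ \|v\|_1\le1\},\qquad
\CH_\Gamma=\{h_F=(\mathbf 1_F,e_F):F\in\Fin(\Gamma)\}.
\]
Then $\CY$ is convex of diameter $2$, and its rational points form a dense subset of cardinality $|\Gamma|$.

\medskip\noindent\emph{The finite projections.}
Fix a finite projection $\CH'$. Let $U$ be the union of the sets $F$ with $h_F\in\CH'$, and let $c=(\mathbf 1_U,0)\in\CY$. Define the \emph{advantage} of $h\in\CH'$ on a label $y$ by $a_h(y)=d(c,y)-d(h,y)$. As $d(c,h)=1$, we have $|a_h|\le1$. We claim that
\begin{equation}\label{eq:adv}
a_h(y)+a_{h'}(y)\le0\qquad\text{for all }y\in\CY\text{ and distinct }h,h'\in\CH'.
\end{equation}
Let $y=(u,v)$ and $t=\max_{\gamma\notin U}u(\gamma)$. Then $d(c,y)\le\max\{1,t\}$. The first coordinates of $h$ and $h'$ vanish outside $U$, so both are at distance at least $t$ from $y$. Also $d(h,y)+d(h',y)\ge d(h,h')=2$. Hence $d(h,y)+d(h',y)\ge2\max\{1,t\}$, proving \eqref{eq:adv}.

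For a sequence $T$, let $G_h(T)$ be the sum of $a_h$ over the labels of $T$. By \eqref{eq:adv}, at most one $h$ has $G_h(T)>0$. Put $\lambda=2\sqrt n$ and $\psi(z)=\min\{1,z/\lambda\}$. Given $T$, the learner predicts
\[
c+\psi(G_h(T))\,(h-c)
\]
if there is such an $h$, and $c$ otherwise. By convexity of the norm, for $w\in[0,1]$ the prediction $c+w(h-c)$ has loss at most $d(c,y)-w\,a_h(y)$ on $y$.

Fix a sample $S$ of size $n$. Let $h_i$ and $w_i$ be the hypothesis and weight used on $S_{-i}$, with $w_i=0$ and $h_i$ arbitrary if the learner predicts $c$. Let $h^*$ maximize $G_h(S)$, and write $G=G_{h^*}(S)$. Then $n$ times the error is at most
\[
G-\sum_{i}w_i\,a_{h_i}(y_i).
\]
If $G\le1$, then $G_h(S_{-i})\le2$ for all $h$ and $i$. So $w_i\le2/\lambda$, and the display is at most $1+2n/\lambda\le2\sqrt n$. If $G>1$, then $G_{h^*}(S_{-i})>0$ for all $i$. So $h_i=h^*$ and $|w_i-\psi(G)|\le1/\lambda$, and the display is at most
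\[
G\,(1-\psi(G))+\frac n\lambda\le\frac\lambda4+\frac n\lambda=\sqrt n.
\]
This proves (1).

\medskip\noindent\emph{The full class.}
All hypotheses have norm $1$, so always predicting $0$ gives error at most $1$. For the lower bound let $z_\gamma=(2e_\gamma,0)\in\CY$, and observe that
\begin{equation}\label{eq:spike}
d(h_F,z_\gamma)=1\ \text{ if }\gamma\in F,\qquad\quad d((u,v),z_\gamma)\ge2\ \text{ if }u(\gamma)=0.
\end{equation}
Fix a learner. For finite $E\subseteq\Gamma$, only finitely many queries have $n-1$ training labels, all from $\{z_\gamma:\gamma\in E\}$. Let $C(E)$ be the union of the supports of the first coordinates of the learner's answers to them. This is a finite set. By Lemma~\ref{lem:kuratowski}(2), $C$ misses all the elements of some set $E$ of size $n$. On the sample with labels $(z_\gamma)_{\gamma\in E}$, \eqref{eq:spike} shows that the learner loses at least $2$ at every index, while $h_E$ loses $1$. This proves (2).
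\end{proof}

Since $\CY$ is convex, a randomized prediction can be replaced by its mean, so randomization does not close the gap.

\begin{corollary}\label{cor:threshold}
The following hold for agnostic learning with metric losses, with $D$ as in Proposition~\ref{prop:ratio}.
\begin{enumerate}
\setlength\itemsep{0em}
\item For each $n$, the supremum of $\xi_\CH(n)/\xi^\fin_\CH(n)$ over all problems with $0<D<\infty$ lies in $[\sqrt n/2,\,4\sqrt n]$.
\item Over a bounded metric space of density below $\aleph_\omega$, every class with $D>0$ has $\xi_\CH(n)/\xi^\fin_\CH(n)\to1$. At density $\aleph_\omega$ there is an unlearnable class whose finite projections are all learnable with sample function $\lceil4/\epsilon^2\rceil$.
\item The class $\CH_\R$ is learnable if and only if $2^{\aleph_0}<\aleph_\omega$. If ZFC is consistent, its learnability is independent of ZFC.
\end{enumerate}
\end{corollary}
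\begin{proof}
Item (1) combines Proposition~\ref{prop:ratio} with Theorem~\ref{thm:gap} for $|\Gamma|=\aleph_\omega$. For (2), if the diameter is $B$ and the density is at most $\aleph_k$, then Theorem~\ref{thm:additive} and Proposition~\ref{prop:ratio} bound the ratio by $1+4(k+1)B/(D\sqrt n)$. The unlearnable class is $\CH_\Gamma$ for $|\Gamma|=\aleph_\omega$, whose label space must therefore have density exactly $\aleph_\omega$. The equivalence in (3) follows from Theorems~\ref{thm:additive} and~\ref{thm:gap}. Both $2^{\aleph_0}=\aleph_1$ and $2^{\aleph_0}=\aleph_{\omega+1}$ are consistent relative to ZFC \citep{jech}.
\end{proof}

\subsection{PAC Learning}\label{sec:pac}

\citet{compact} reach the realizable PAC model by converting between models, at the cost of constant factors in the accuracy and a factor of $O(\log(1/\delta))$ in the sample size. Ideal learners can instead be built in the PAC model itself. As in \citet{emx}, we restrict to finitely supported distributions so that no question of measurability arises.

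\begin{definition}
Let $L_\CD(f)=\E_{(x,y)\sim\CD}\ell(f(x),y)$. A class $\CH$ is \defn{$(m,\epsilon,\delta)$-learnable} in the agnostic case if some learner $A$ satisfies
\[
\Pr_{T\sim\CD^m}\Big[L_\CD(A(T,\cdot))\le\inf_{h\in\CH}L_\CD(h)+\epsilon\Big]\ge1-\delta
\]
for every finitely supported distribution $\CD$ on $\CX\times\CY$. In the realizable case this is required only when $L_\CD(h)=0$ for some $h\in\CH$.
\end{definition}

\begin{theorem}\label{thm:pac}
In either case, suppose that all finite projections of $\CH$ are $(m,\epsilon,\delta)$-learnable, and let $\eta>0$.
\begin{enumerate}
\setlength\itemsep{0em}
\item If the loss has the strong ball property, then $\CH$ is $(m,\epsilon+\eta,\delta)$-learnable.
\item If the loss takes values in $[0,B]$ and has density at most $\aleph_k$, then $\CH$ is $(m,\epsilon+\eta,\delta+2^{-t})$-learnable for every $t\in\N$ with $m\ge t\lceil4(k+1)B/\eta\rceil$.
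\end{enumerate}
\end{theorem}

The threshold at $\aleph_\omega$ also persists.

\begin{proposition}\label{prop:pac}
Let $|\Gamma|\ge\aleph_\omega$. In the agnostic case, all finite projections of $\CH_\Gamma$ are $(m,\epsilon,\delta)$-learnable with a common $m=O(\epsilon^{-2}\log(2/\delta))$, for $\epsilon,\delta\in(0,1)$. Yet $\CH_\Gamma$ is not $(m,\epsilon,\delta)$-learnable for any $m\ge1$, $\epsilon<1/2$ and $\delta<1$.
\end{proposition}

Both statements are proved in Appendix~\ref{app:pac}.

\section{Conclusion}

For every bounded loss of density below $\aleph_\omega$, the finite projections of a class determine its error rate up to $O(1/n)$. Under the ball properties they determine it exactly. At density $\aleph_\omega$ they can fail to determine even learnability, already for agnostic learning with a norm.

Several questions remain. We have not shown that the ball property is necessary for deterministic learners over non-convex metric spaces, and we have no converse to Theorem~\ref{thm:exact} in the agnostic case. We do not know the largest agnostic ratio at a given $n$ over separable metric spaces. It would also be of interest to find measurability conditions under which Theorem~\ref{thm:pac} extends to all distributions.

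\appendix

\section{Losses with the ball property}\label{app:examples}

\begin{lemma}
Each of the following conditions implies the strong ball property.
\begin{enumerate}
\setlength\itemsep{0em}
\item $\CP$ has a topology in which all the sets $\{p:\ell(p,y)\le t\}$ are closed and compact.
\item The loss is an ultrametric.
\item The loss is total variation distance on the distributions over a countable set.
\item $\CY$ is a dense subspace of a metric space with the strong ball property.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $r:\Lambda\to\R_{\ge0}$ be finitely attainable, with $\Lambda$ non-empty, and let $\eta>0$.

(1) The sets $\{p:\ell(p,y)\le r(y)+\eta\}$, for $y\in\Lambda$, are closed and compact, and any finitely many of them meet. Hence all of them do.

(2) Choose $y_0\in\Lambda$ with $r(y_0)\le\inf r+\eta$. For $y\in\Lambda$, attainability on $\{y_0,y\}$ and the ultrametric inequality give $\ell(y_0,y)\le\max\{r(y_0),r(y)\}\le r(y)+\eta$.

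(3) We have $\ell(p,y)=\sum_j\max\{y_j-p_j,0\}$. This formula extends to all non-negative $p$ of total mass at most $1$. Such vectors form a compact set under pointwise convergence, and on it the formula is lower semicontinuous in $p$. By the argument for (1), some such $p$ has $\ell(p,\cdot)\le r+\eta$ on $\Lambda$. Adding the missing mass to any coordinate increases no loss.

(4) Attain $r$ to within $\eta/2$ in the larger space, and move the prediction by at most $\eta/2$.
\end{proof}

Condition (1) covers proper metrics and continuous losses on compact spaces, and (2) covers the 0-1 loss. These are the exact cases of \citet{compact}. By the Banach--Alaoglu theorem, (1) also covers $\|p-y\|^\alpha$, for any $\alpha>0$, on any weak$^*$-closed subset of a dual Banach space. Examples are the sequence spaces $\ell^1$ and $\ell^\infty$, and all closed convex subsets of Hilbert spaces or of $L^s$ for $1<s<\infty$. Condition (4) covers incomplete spaces such as $\mathbb Q^d$.

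\section{Omitted proofs}

\subsection{Proof of Theorem~\ref{thm:converse}}\label{app:converse}

Theorem~\ref{thm:exact} gives $(1)\Rightarrow(2)$, and $(2)\Rightarrow(3)$ follows from the definitions. We assume that (1) fails and refute (3). There are then a finitely attainable $r:\Lambda\to[0,M]$, with $M>0$, and some $\tau>0$ such that
\begin{equation}\label{eq:fail}
\text{no }p\in\CP\text{ satisfies }\ell(p,y)\le r(y)+\tau\text{ for all }y\in\Lambda.
\end{equation}
The set $\Lambda$ must be infinite, so $\CY$ has two distinct labels. Name them $0$ and $1$, and rescale the metric (along with $r$, $M$ and $\tau$) so that they are at distance $1$. We use two facts, each valid under either assumption of the theorem. First, $\ell(p,0)+\ell(p,1)\ge1$ for all $p\in\CP$. Second, any finite \emph{mixture} of predictions is a prediction, and its loss on each label is at most the corresponding average of losses.

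For $s\ge2$, let $Q=\{0,1\}^s$ and $Q^-=Q\setminus\{(1,\dots,1)\}$. The average number of ones in a word of $Q^-$ is
\[
\mu=\frac s2-\Delta,\qquad\text{where }\ \Delta=\frac{s}{2(2^s-1)}\le\frac12.
\]

\begin{lemma}\label{lem:block}
There is a rule for predicting each coordinate of a word from the other $s-1$ whose total loss is at most $\mu$ on every word of $Q^-$.
\end{lemma}
\begin{proof}
For $0\le j\le s-1$, define $\theta_j$ by
\[
(s-j)\binom sj\theta_j=\sum_{i=0}^j\binom si(\mu-i).
\]
The summands are first non-negative and then negative, and the sum vanishes at $j=s-1$. Hence $\theta_j\ge0$. The identity $i\binom si=(s-i+1)\binom s{i-1}$ makes $\sum_{i\le j}\binom si(s/2-i)$ telescope to $\frac12(s-j)\binom sj$, so $\theta_j\le1/2$.

When the other coordinates contain $j$ ones, predict the mixture of $0$ and $1$ with weight $\theta_j$ on $1$. On a word with $j\le s-1$ ones, the total loss is at most $j(1-\theta_{j-1})+(s-j)\theta_j$, where the first term is absent if $j=0$. By the same identity, $(s-j)\theta_j-j\theta_{j-1}=\mu-j$. So the total is at most $\mu$.
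\end{proof}

\noindent\emph{The class.}
Let $N=\lceil M/\Delta\rceil$. As $s\to\infty$, both $\Delta$ and $N2^{-s}\le2M/s+2^{-s}$ tend to $0$. We may therefore fix $s$ so large that
\begin{equation}\label{eq:s}
(1-2^{-s})^{-N}\,(z+\Delta+\tau/2)\le z+\tau\qquad\text{for all }z\in[0,M].
\end{equation}
The domain consists of a point $x_0$ and $N$ blocks of $s$ points each. For $y\in\Lambda$ let $t(y)=\lceil r(y)/\Delta\rceil\le N$. Define
\[
W_y=(Q^-)^{t(y)}\times Q^{N-t(y)},\qquad\CH=\{(y,w):y\in\Lambda,\ w\in W_y\},
\]
where $y$ is the label of $x_0$ and $w$ lists the labels of the blocks. Put $V=Ns/2$.

\medskip\noindent\emph{The finite projections.}
We show that $\xi^\fin_\CH(n)\le V/n$ for all $n$. Fix a finite projection and $\eta>0$. Choose $p$ with $\ell(p,y)\le r(y)+\eta$ for the finitely many labels $y$ that the projection gives to $x_0$. The learner applies the first of these rules that fits:
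\begin{itemize}
\setlength\itemsep{0em}
\item If the test point occurs in the training sequence, copy its label.
\item If the test point is $x_0$, predict $p$.
\item If the training sequence contains $(x_0,y)$, the test point lies in one of the first $t(y)$ blocks, and the rest of that block occurs in the training sequence, use Lemma~\ref{lem:block}.
\item Otherwise predict the even mixture of $0$ and $1$.
\end{itemize}
Consider an admissible sample of any size. Repeated points cost nothing. If $x_0$ is absent, the total loss is at most $Ns/2=V$. Suppose $x_0$ is present with label $y$. Each of the first $t(y)$ blocks costs at most $s/2-\Delta$. This follows from Lemma~\ref{lem:block} if all its points occur in the sample, and from $(s-1)/2\le s/2-\Delta$ if not. Every other block costs at most $s/2$. The total is thus at most $r(y)+\eta+V-t(y)\Delta\le V+\eta$, as required.

\medskip\noindent\emph{The full class.}
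Let $n_0=1+Ns$. We show that $\xi_\CH(n_0)\ge(V+\tau/2)/n_0$. If not, some learner has total loss at most $V+\tau/2$ whenever the sample lists the domain once, in a fixed order, with labels $(y,w)\in\CH$. Its prediction at $x_0$ depends only on $w$. Call it $p(w)$.

Fix $y\in\Lambda$. If two words of $W_y$ differ in exactly one coordinate, they produce the same query at that coordinate, so the two losses there sum to at least $1$. The set $W_y$ is closed under changing ones to zeros, so the number of such pairs equals the total number of ones in all its words. Hence the learner's total loss on the blocks, averaged over $w\in W_y$, is at least the average number of ones, which is $V-t(y)\Delta$. It follows that
\[
\E_{w\in W_y}\ell(p(w),y)\le t(y)\Delta+\tau/2\le r(y)+\Delta+\tau/2.
\]
The set $W=(Q^-)^N$ is contained in $W_y$, and $|W_y|/|W|\le(1-2^{-s})^{-N}$. As losses are non-negative, \eqref{eq:s} gives $\E_{w\in W}\ell(p(w),y)\le r(y)+\tau$. But $W$ does not depend on $y$, so the uniform mixture of $(p(w))_{w\in W}$ contradicts \eqref{eq:fail}.

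Thus all finite projections are learnable with sample function $m(\epsilon)=\lceil V/\epsilon\rceil$. The class $\CH$ is not, as one sees at $\epsilon=V/n_0$. \qed

\subsection{Proof of Lemma~\ref{lem:kuratowski}}\label{app:kuratowski}

(1) It suffices to obtain the properties other than preservation of inclusion, since replacing $C(E)$ by $\bigcup_{E'\subseteq E}C(E')$ only enlarges it. We induct on $k$, starting from $k=-1$, which we take to mean that $Z$ is finite. There the constant map $C\equiv Z$ misses nothing.

For $k\ge0$, well-order $Z$ in order type $|Z|$. The case $k-1$ applies to each segment $\{z:z<\beta\}$ and gives a map $C_\beta$. Set $C(\emptyset)=\emptyset$, and for $E$ with maximum $\beta$ set $C(E)=\{\beta\}\cup C_\beta(E\setminus\{\beta\})$. Then $E\subseteq C(E)$. If $C$ misses $z\ne\beta$ in $E$, then $C_\beta$ misses $z$ in $E\setminus\{\beta\}$. So $C$ misses at most $k$ elements besides $\beta$.

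(2) For $k=0$, take any $z\notin C(\emptyset)$. For $k\ge1$, choose $Z_0\subseteq Z$ of cardinality $\aleph_{k-1}$. The union of $Z_0$ and all the sets $C(E)$ with $E\in\Fin(Z_0)$ has cardinality $\aleph_{k-1}$, so some $\beta\in Z$ lies outside it. By induction, the map $E\mapsto C(E\cup\{\beta\})\cap Z_0$ misses all the elements of some $E_0\subseteq Z_0$ of size $k$. Then $C$ misses all the elements of $E_0\cup\{\beta\}$. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

Let $\Gamma$ be a linearly ordered set of cardinality $\aleph_k$, and let $\CY$ be the disjoint union of $\Gamma$ and $\Fin(\Gamma)$. Set $\ell(p,y)=0$ if $p=y$, or if $p\in\Fin(\Gamma)$ and $y\in\Gamma$ belongs to $p$. Otherwise set $\ell(p,y)=1$. Let $\CX=\N$ and $\CH=\Gamma^\N$.

A finite projection uses a finite set $U\subseteq\Gamma$ of labels. The prediction $U$ has loss $0$ whenever any hypothesis of the projection does, so its error is at most $0$. No learner has negative error on a realizable sample. Hence $\xi^\fin_\CH(n)=0$ in both cases. Let $j=\min\{k+1,n\}$. Theorem~\ref{thm:additive} and the trivial bound of $1$ give $\xi_\CH(n)\le j/n$.

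For the reverse inequality, fix a learner and $\gamma_0\in\Gamma$. For $E\subseteq\Gamma$ of size $j$, let $S_E$ be the realizable sample on the points $1,\dots,n$ whose first $j$ labels list $E$ in increasing order and whose other labels are $\gamma_0$. A set $E'$ of size $j-1$ determines $j$ queries: hide one of the first $j$ positions, fill the rest of them with $E'$ in increasing order, and label all later positions $\gamma_0$. Let $C(E')$ be the finite set of $\gamma\in\Gamma$ on which the learner's answer to one of these queries has loss $0$. Define $C$ arbitrarily on sets of other sizes. By Lemma~\ref{lem:kuratowski}(2), $C$ misses all the elements of some $E$ of size $j$. The learner then has loss $1$ at each of the first $j$ indices of $S_E$. \qed

\subsection{Proofs of Theorem~\ref{thm:pac} and Proposition~\ref{prop:pac}}\label{app:pac}

\begin{proof}[Proof of Theorem~\ref{thm:pac}]
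We first find an ideal learner such that every distribution $\CD$ under consideration satisfies
\begin{equation}\label{eq:pac}
\Pr_{T\sim\CD^m}\Big[\E_{(x,y)\sim\CD}g_{(T,x)}(y)\le\inf_{h\in\CH}L_\CD(h)+\epsilon+\frac\eta4\Big]\ge1-\delta.
\end{equation}
For fixed $\CD$ and $T$ the inner inequality defines a closed set of ideal learners, and only finitely many $T$ have positive probability. So \eqref{eq:pac} defines a finite union of intersections of closed sets, which is closed.

Given finitely many distributions, choose for each a hypothesis within $\eta/4$ of optimal, of risk $0$ in the realizable case. Restrict these hypotheses to the datapoints in the supports. A learner for the resulting finite projection, extended arbitrarily, satisfies \eqref{eq:pac} for all the given distributions. Compactness yields the ideal learner.

For (1), use \eqref{eq:approx} and the strong ball property to choose $A(q)$ with $\ell(A(q),\cdot)\le g_q+\eta/4$ wherever $g_q$ is finite. The claim follows from \eqref{eq:pac}.

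For (2), we may assume $B>0$. Apply Lemma~\ref{lem:round} with $\eta/4$, and let $A(T,x)$ be the prediction it provides for $T$ and $g_{(T,x)}$. Let $\nu(T)=\Pr_{(x,y)\sim\CD}[y\notin Y_T]$. Then
\[
L_\CD(A(T,\cdot))\le\E_{(x,y)\sim\CD}g_{(T,x)}(y)+\frac\eta4+B\,\nu(T).
\]
Put $s=\lceil4(k+1)B/\eta\rceil$. By property (b) and exchangeability, $T'\sim\CD^s$ has $\E\nu(T')\le(k+1)/(s+1)\le\eta/(4B)$. By Markov's inequality, $\nu(T')\le\eta/(2B)$ with probability at least $1/2$. The sequence $T$ contains $t$ independent blocks of length $s$, so property (a) gives $\nu(T)\le\eta/(2B)$ with probability at least $1-2^{-t}$. A union bound with \eqref{eq:pac} finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pac}]
We use the notation from the proof of Theorem~\ref{thm:gap}. For a finite projection, split the training sequence in half. The candidates are $c$ and the unique hypothesis with positive total advantage on the first half, if there is one. Output the candidate with least loss on the second half.

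If the best hypothesis has expected advantage at most $\epsilon/2$, then $c$ is within $\epsilon/2$ of optimal. Otherwise, for a suitable $m=O(\epsilon^{-2}\log(2/\delta))$, Hoeffding's inequality makes the best hypothesis a candidate with probability at least $1-\delta/2$. By Hoeffding's inequality again, with probability at least $1-\delta/2$ the output is within $\epsilon/2$ of the best candidate.

For the full class, fix a learner and $m\ge1$. Let $C(E)$ be the union of the supports of the first coordinates of its predictions, over all training sequences of length $m$ with labels in $\{z_\gamma:\gamma\in E\}$. By Lemma~\ref{lem:kuratowski}(2), $C$ misses all the elements of some $E$ of size $4m$. Let $\CD$ be uniform on the labels $\{z_\gamma:\gamma\in E\}$. Every training sequence omits at least $3m$ of these labels, and by \eqref{eq:spike} the learner loses at least $2$ on each omitted one. Its risk is therefore always at least $3/2$, while $L_\CD(h_E)=1$.
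\end{proof}

\end{document}
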